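# Weisfeiler and Lehman Go Acyclic: The Simplicial Hierarchy and Quillen's Plus Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks on simplicial complexes are meant to learn topology, but their power is measured by Weisfeiler-Lehman (WL) tests, which compare triangulations. We ask what the whole hierarchy of these tests knows about the underlying space, and find that the answer depends on the fundamental group. No level of the hierarchy recognises contractibility. More generally, any finitely generated perfect subgroup of the fundamental group can be killed without the test noticing. We prove a matching converse for *tame* complexes, which include all complexes with finite or perfect fundamental group, as well as graphs, surfaces and tori. Two tame homotopy types are separated by the hierarchy if and only if their Quillen plus constructions differ. For arbitrary complexes, the hierarchy determines the number of homomorphisms from the fundamental group to a finite group $G$ exactly when $G$ is solvable. It separates a knot group from $\mathbb Z$ exactly when the Alexander polynomial is non-trivial.

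## 1. Introduction

A simplicial complex records a system of higher-order relations, and it also describes a topological space. Message Passing Simplicial Networks (MPSNs) learn from complexes by exchanging messages between simplices. Bodnar et al. (2021) showed that they match a colour refinement procedure, the Simplicial WL (SWL) test. Tests on tuples of cells extend SWL to an infinite hierarchy (Akbari et al., 2026).

Distinguishing two triangulations is different from distinguishing the spaces they describe. Bodnar et al. (2021, Appendix E) ask for tests that respond to topology. Eitan et al. (2025) prove that message passing misses orientability and homology, and Schmidt et al. (2026) observe that trained models fail to generalise across subdivisions. The usual remedy for limited expressive power is to raise the order of the test. We study how much topology this remedy can recover when the input may be any complex of a given homotopy type.

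We first exhibit an obstruction that persists at every order. Quillen's plus construction $X\mapsto X^+$ kills the perfect subgroups of $\pi_1X$ and preserves homology. We show that killing a finitely generated perfect subgroup cannot be detected. In particular, the hierarchy confuses every acyclic complex with a point, and the homotopy type of the Poincaré homology sphere with that of $S^3$.

We then show that, for tame complexes, this is the only obstruction:
$$X\text{ and }Y\text{ are inseparable by the WL hierarchy}\iff X^+\simeq Y^+ .$$
We also obtain exact criteria for counting covers and for knot groups, which need no tameness. The lower bound uses commutators in a perfect group to evaluate a system of parity equations. The upper bound develops a form of Smith theory for WL colourings and applies it along a tower of covering spaces. The Appendix contains the proofs.

## 2. Background

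Complexes are finite simplicial complexes, and $\simeq$ denotes homotopy equivalence. A space is *acyclic* if it has the integral homology of a point. A group is *perfect* if it equals its commutator subgroup.

**Definition 1.** For $k\ge2$, the *$k$-SWL test* is the $k$-dimensional folklore WL test ($k$-FWL) run on the set of simplices. The initial colour of a tuple records the dimensions of its entries, the inclusions between them, and their features, if any. We write $K\equiv_kL$ when the test does not distinguish $K$ and $L$.

By Cai et al. (1992) and Hella (1996), $K\equiv_kL$ holds exactly when there is a non-empty family of *matched* pairs $(S,S')$ of tuples of simplices, of equal length at most $k+1$, such that:

1. The correspondence $S\mapsto S'$ preserves dimensions, features, inclusions and non-inclusions.
2. Deleting corresponding entries from a matched pair gives a matched pair.
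3. If $|S|\le k$, there is a bijection $f:K\to L$ such that $(S\sigma,S'f(\sigma))$ is matched for every simplex $\sigma$.

SWL is simulated by colour refinement on the Hasse diagram, so 2-SWL is at least as powerful as SWL and MPSNs.

**Definition 2.** A homotopy invariant $I$ of complexes is *visible* if for every $d$ there is a $k$ such that $I(K)=I(L)$ for all $K\equiv_kL$ of dimension at most $d$. Two complexes are *separable* if some visible invariant differs on them, and *inseparable* otherwise.

This is a notion of expressive power. The map from colours to values of $I$ need not be computable, so undecidability does not make an invariant invisible.

A map $X\to Y$ of connected CW complexes is *acyclic* if its pull-back to the universal cover of $Y$ is an isomorphism in integral homology. It is then a homology isomorphism for all local coefficients on $Y$, and it is surjective on $\pi_1$ with perfect kernel. Every perfect normal subgroup of $\pi_1X$ is the kernel of an acyclic map, unique up to homotopy equivalence (Quillen, 1971; Hausmann & Husemoller, 1979).

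**Definition 3 (Plus construction).** For a perfect subgroup $P\le\pi_1X$, let $X\to X_P^+$ be the acyclic map whose kernel is the normal closure of $P$. We write $X^+$ when $P$ is the largest perfect subgroup, called the *perfect radical*.

The assignment $X\mapsto X^+$ is a functor on the pointed homotopy category, and it sends acyclic maps to equivalences.

## 3. Limits of the SWL Hierarchy

Our first theorem applies to every connected complex.

**Theorem 4.** *Let $X$ be a connected complex and $P\le\pi_1X$ a finitely generated perfect subgroup. For every $k$ there are clique complexes $K\equiv_kL$ of dimension at most $\max(19,\dim X+3)$ with*
$$K\simeq X,\qquad L\simeq X_P^+ .$$
*Their underlying graphs are not distinguished by $k$-FWL. Both complexes contain $X$, the inclusion $X\subset K$ is a homotopy equivalence, and $K\equiv_kL$ still holds when the simplices of $X$ carry distinct features.*

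Taking $X$ acyclic and $P=\pi_1X$ gives the following. Non-contractible acyclic complexes exist already in dimension two.

**Corollary 5.** *Every acyclic complex is inseparable from a point. Neither contractibility nor simple connectivity is visible, even among clique complexes with the integral homology of a point.*

**The Construction** We start from two parity systems that look alike locally. One has a unique solution and the other has none. Over each set of at most three variables we place a product of copies of an acyclic complex, with one factor for each local solution. Gluing these products creates no homology. In the fundamental group, the commutator of two factors is the factor for the conjunction of their assignments. Iterated commutators therefore test the entire system, although every piece involves only three variables. One copy of the acyclic complex survives for the solvable system, and none for the other.

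If only the fundamental group is prescribed, the perfect subgroup need not be finitely generated and dimension two suffices.

**Theorem 6.** *Let $\Gamma$ and $\Gamma/N$ be finitely presented groups with $N$ perfect. For every $k$ there are connected complexes $K\equiv_kL$ of dimension at most two with $\pi_1K\cong\Gamma$ and $\pi_1L\cong\Gamma/N$.*

## 4. Simplicial Networks by Homotopy Type

We now turn to what the hierarchy does detect. A group is *residually $p$* if its homomorphisms to finite $p$-groups separate its elements.

**Definition 7.** A connected complex $X$ is *tame* if $\pi_1X$ has normal subgroups $\pi_1X=N_0\ge N_1\ge\dots\ge N_m$ such that:

1. Each $N_i/N_{i+1}$ is residually $p_i$ for some prime $p_i$.
2. The cover $X_i$ corresponding to each $N_i$ has finitely generated integral homology.
3. $N_m$ is the normal closure of a finitely generated perfect subgroup, possibly trivial.

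Let $\beta_i$ be the largest total Betti number of $X_i$ over any field, and put $\beta=\beta_0+\dots+\beta_m$.

Suppose $\pi_1X$ has a perfect subgroup of finite index, as all finite and all perfect groups do. Then the perfect radical is finitely generated and the quotient by it is finite and solvable. A chief series of that quotient shows that $X$ is tame. Free groups, free abelian groups and orientable surface groups are residually $p$. Hence graphs, tori, closed surfaces and mapping tori of compact orientable surfaces are tame. So are products of tame complexes.

**Theorem 8.** *Let $X$ be tame, and let $K$ be a connected complex of dimension at most $d$ with $K^+\simeq X^+$. If $L\equiv_kK$ and $k\ge4(d+1)(\beta+1)$, then $L$ is connected and $L^+\simeq X^+$.*

The order does not depend on the size of $K$. Thus "$K$ is connected and $K^+\simeq X^+$" is a visible invariant. On the other hand, Theorem 4 makes every tame $X$ inseparable from $X^+$. Together they give our main result.

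**Theorem 9.** *Two tame complexes $X$ and $Y$ are inseparable if and only if $X^+\simeq Y^+$.*

For example, the lens spaces $L(5,1)$ and $L(5,2)$ are separable, although they have the same homology and homotopy groups. For spheres, the same two theorems give the following.

**Corollary 10.** *For $n\ge2$, a complex is inseparable from $S^n$ if and only if it has the integral homology of $S^n$.*

**Arbitrary Fundamental Groups** When a core of the complex is marked by features, no tameness is needed and the order depends only on the dimension.

**Theorem 11.** *Let $K$ be connected of dimension at most $d$, and let $X\subset K$ be a subcomplex whose inclusion is a homotopy equivalence. Give each simplex of $X$ a feature carried by no other simplex. If $L\equiv_{3d+2}K$, then $L$ is connected and $L^+\simeq X^+$.*

By the last sentence of Theorem 4, no increase in the order can strengthen this conclusion to $L\simeq X$. Without features, we have a dichotomy for covers.

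**Theorem 12.** *A finite group $G$ is solvable if and only if the following holds. For every connected complex $X$ and every $d$ there is a $k$ such that*
$$|\mathrm{Hom}(\pi_1L,G)|=|\mathrm{Hom}(\pi_1X,G)|$$
*whenever $L\equiv_kK$, $K\simeq X$ and $\dim K\le d$.*

**Theorem 13.** *The group of a knot in $S^3$ is separated from $\mathbb Z$ by a visible invariant depending only on $\pi_1$ if and only if its Alexander polynomial is not $1$.*

**Consequences for Networks** The lower bounds apply to any architecture bounded by some level of the hierarchy, whatever its depth, width or readout. Supplying the integral homology groups as extra input does not help. Conversely, $k$-FWL is matched by higher-order networks on inputs of bounded size (Maron et al., 2019), so the upper bounds are attained by networks whose order does not grow with that size.

## 5. Discussion and Conclusion

**Topological Expressivity** Eitan et al. (2025) derive their lower bounds for message passing from common covers. Akbari et al. (2026) relate higher-order tests on complexes to counting logics and pebble games. De Santis et al. (2026) show that tests of bounded order identify graphs embedded in surfaces. Our results concern all orders at once and all complexes of a homotopy type. In particular, the complexes of Theorem 4 need not be manifolds when $X$ is one.

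**Parity and Commutators** Parity constructions against WL originate with Cai et al. (1992), and rigid versions with Gurevich & Shelah (1996). Lemma 14 is a standard ingredient of this kind (Grigoriev, 2001; Atserias & Dawar, 2019; Dawar & Khan, 2019), which we prove for completeness. Using commutators as conjunctions is familiar from Barrington (1989). The new step is to combine these ideas so that both homotopy types are prescribed exactly, independently of $k$.

**Smith Theory** For a finite group acting on a finite acyclic complex, the orbit space is acyclic (Bredon, 1972, Chapter III) and, after subdivision, the augmented chain complex is equivariantly contractible (Bouc, 1999). Lemma 17 is an analogue with local coefficients for WL colourings, which need not come from any group action. We pass from homology to fundamental groups by the method of Stallings (1965).

**Conclusion** On tame complexes, the WL hierarchy determines exactly the plus construction. We have not classified inseparability for all finite complexes. For instance, $S^1\vee S^2$ is not tame, and we do not know whether Theorem 4 extends to all the perfect subgroups allowed in Theorem 6. We also leave open the least dimension in which contractibility is invisible.

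# Appendix

## A. Proofs of Indistinguishability Results

A *parity system* consists of a finite set $V$, a family $\mathcal C$ of 3-element subsets of $V$, and a right-hand side $a:\mathcal C\to\mathbb F_2$. Its equations are $\sum_{v\in U}x_v=a(U)$ for $U\in\mathcal C$.

**Lemma 14.** *For every $u\ge3$ there are $V$, $\mathcal C$ and $b:\mathcal C\to\mathbb F_2$ such that:*

1. *With right-hand side $0$ the only solution is $x=0$. With right-hand side $b$ there is no solution.*
2. *There are non-empty sets $Y(Z)\subset\mathbb F_2^Z$, for $Z\subset V$ with $|Z|\le u$, whose elements satisfy the $b$-equations contained in $Z$. For $Z\subset Z'$, restriction maps $Y(Z')$ onto $Y(Z)$.*

**Proof.** Let $n=|V|$ be large, and put each triple into $\mathcal C$ independently with probability $q=(\ln n)^2/n^2$. A vector of weight $w\ge1$ has odd sum on $w\binom{n-w}2+\binom w3\ge wn^2/100$ triples. The expected number of non-zero homogeneous solutions is therefore at most $\sum_{w\ge1}n^we^{-w(\ln n)^2/100}=o(1)$. For $t\le2u$, the expected number of families of $t$ triples covering fewer than $2t$ points is $O(n^{2t-1}q^t)=o(1)$. Also $|\mathcal C|>n$ with probability tending to one.

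Fix a $\mathcal C$ with $|\mathcal C|>n$ and with no such solution or family. As there are more equations than variables, some right-hand side $b$ is unsolvable.

For $\mathcal T\subset\mathcal C$, let $r_{\mathcal T}\in\mathbb F_2^V$ be the sum of the indicator vectors of its triples, and let $b_{\mathcal T}=\sum_{U\in\mathcal T}b(U)$. If $t$ triples cover at least $2t$ points, then at least $t$ points are covered exactly once. So $r_{\mathcal T}$ has weight at least $|\mathcal T|$ whenever $|\mathcal T|\le2u$.

It follows that, for $|Z|\le u$, the families $\mathcal T$ with $|\mathcal T|\le u$ and $r_{\mathcal T}\in\mathbb F_2^Z$ are closed under symmetric difference, and that $\mathcal T\mapsto r_{\mathcal T}$ is injective on them. Their vectors form a subspace $R_Z\subset\mathbb F_2^Z$, on which $\lambda_Z(r_{\mathcal T})=b_{\mathcal T}$ is a well-defined linear form. Let $Y(Z)$ consist of the $y\in\mathbb F_2^Z$ for which $\langle\cdot,y\rangle$ extends $\lambda_Z$.

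If $Z\subset Z'$, then $R_{Z'}\cap\mathbb F_2^Z=R_Z$ and $\lambda_{Z'}$ extends $\lambda_Z$. So for $y\in Y(Z)$, the forms $\langle\cdot,y\rangle$ on $\mathbb F_2^Z$ and $\lambda_{Z'}$ on $R_{Z'}$ have a common extension. This gives surjectivity. ∎

Fix this system with $u=3(k+1)$. Let $\mathcal U$ be the poset of subsets of $V$ with at most three elements, including $\emptyset$. For $a\in\{0,b\}$ and $U\in\mathcal U$, let $\Omega_a(U)$ be the set of assignments in $\mathbb F_2^U$ that satisfy the equation on $U$, if there is one. All restriction maps $\Omega_a(U')\to\Omega_a(U)$ are onto.

**Lemma 15.** *Let $P$ be a perfect group and let*
$$G_a=\operatorname*{colim}_{U\in\mathcal U}P^{\Omega_a(U)},$$
*where the maps pull functions back along restriction. Then $G_b$ is trivial, and $P=P^{\Omega_0(\emptyset)}\to G_0$ is an isomorphism.*

**Proof.** Write $G=G_a$. For $\alpha\in\Omega_a(U)$ and $h\in P$, let $h_\alpha\in G$ be the image of the function equal to $h$ at $\alpha$ and to $1$ elsewhere. Over a larger set of variables, it is represented by the function equal to $h$ on the extensions of $\alpha$. Put $P_\alpha=\{h_\alpha:h\in P\}$. A *literal* $\ell$ is an assignment to one variable, and $\bar\ell$ is the opposite assignment.

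Since $P$ is perfect, $[P_\alpha,P_{\alpha'}]=P_{\alpha\cup\alpha'}$ whenever $\alpha\cup\alpha'$ belongs to some $\Omega_a(U)$. Hence $G$ is generated by the $P_\ell$. Moreover, $P_\alpha$ lies in the normal closure of $P_{\alpha'}$ whenever $\alpha$ extends $\alpha'$.

For literals $\ell,\ell'$ write $h_{\ell\ell'}=h_{\ell\cup\ell'}$, with the convention $h_{\ell\bar\ell}=1$. Let $M_\ell$ be generated by all $h_{\ell\ell'}$. It is perfect and contains $P_\ell$. Each of the following identities involves at most three variables, so it can be checked pointwise in one group $P^{\Omega_a(U)}$:

- Conjugating $h_{\ell\ell'}$ by $g_{\ell''}$ gives the same result as conjugating it by $g_{\ell\ell''}$.
- $h_{\ell\ell'}$ commutes with $g_{\bar\ell\ell''}$.
- $h_{\ell'}=h_{\ell\ell'}h_{\bar\ell\ell'}$.

Thus $M_\ell$ and $M_{\bar\ell}$ are commuting normal subgroups with $G=M_\ell M_{\bar\ell}$. In particular, $M_\ell\cap M_{\bar\ell}$ is central.

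For $x\in\mathbb F_2^V$, let $D_x$ be the intersection of the $M_\ell$ over the literals true in $x$. Suppose $x$ violates the equation on $U$. Every $\alpha\in\Omega_a(U)$ extends a literal $\ell$ that is false in $x$, so $P_\alpha\subset M_\ell$ centralises $D_x$. The centraliser of $D_x$ is normal and contains $P_\emptyset\subset\prod_{\alpha\in\Omega_a(U)}P_\alpha$, so it equals $G$. Hence $D_x$ is central unless $x$ is a solution.

Every normal subgroup $N$ satisfies
$$[N,G]=[N,M_\ell]\,[N,M_{\bar\ell}]\subset(N\cap M_\ell)(N\cap M_{\bar\ell}).$$
Suppose $N$ is also perfect, so that $N=[N,G]$. The operation $[\,\cdot\,,G]$ distributes over products of normal subgroups. Applying it once for each variable gives
$$N\subset\prod_{x\in\mathbb F_2^V}(N\cap D_x).\tag{1}$$

If $a=b$, take $N=G$. All factors in (1) are central, so $G$ is abelian and perfect, hence trivial.

If $a=0$, take $N=M_\ell$ for a literal $\ell$ with value $1$. The factor for $x=0$ lies in $M_\ell\cap M_{\bar\ell}$, so again all factors are central and $M_\ell=1$. Therefore $h_\alpha=1$ for $\alpha\neq0$, and $h_\alpha=h_\emptyset$ for $\alpha=0$. So $P\to G_0$ is onto. Evaluation at the zero assignment is a left inverse. ∎

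### Proof of Theorem 4

*The acyclic piece.* Let $h_1,\dots,h_s$ generate $P$. Write $h_i=w_i(h_1,\dots,h_s)$ with $w_i$ in the commutator subgroup of the free group. The presentation complex $A$ of $\langle x_1,\dots,x_s\mid x_i=w_i\rangle$ is acyclic, because its second cellular boundary matrix is the identity. There is a map $g:A\to X$ sending $x_i$ to $h_i$. Attaching a cone along an acyclic space is an acyclic map, so the mapping cone of $g$ is $X_P^+$. Triangulate $A$ so that $g$ can be taken simplicial, and regard $A$ and $X$ as posets of simplices.

*The complexes.* Add to $\mathcal U$ an element $*$ that lies above $\emptyset$ and is incomparable with the other sets. Consider the diagram of posets
$$U\mapsto A^{\Omega_a(U)},\qquad *\mapsto X,$$
with product orders, and with maps given by pull-back and by $g$. Order the pairs $(U,f)$, where $f$ lies in the poset at $U$, by declaring $(U,f)\le(U',f')$ if $U\le U'$ and the image of $f$ is at most $f'$. Let $K_a$ be the complex of chains in this order. It is the clique complex of the comparability graph.

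A chain avoiding $*$ changes its index at most three times. Its other steps remain strict after pull-back to its last poset, which has height at most $2\cdot8$. A chain meeting $*$ has at most $2+1+\dim X$ steps. This proves the dimension bound.

*The homotopy types.* Let $J_a\subset K_a$ be the part over $\mathcal U$. The part over $\{\emptyset,*\}$ is a mapping cylinder for $g$ up to homotopy, so $K_a$ is the homotopy pushout of $J_a\leftarrow A\to X$. It suffices to show that $J_b$ is contractible and that $A\to J_0$ is a homotopy equivalence.

By Thomason (1979), $J_a$ is the homotopy colimit of the spaces $A^{\Omega_a(U)}$. These spaces are acyclic, and $\mathcal U$ is contractible because it has a least element. So $J_a$ is acyclic. Constant functions provide compatible base points, and $J_a$ is also the pointed homotopy colimit, again because $\mathcal U$ is contractible. The fundamental group of a pointed homotopy colimit of connected spaces is the colimit of their fundamental groups (van Kampen's theorem; see Farjoun, 2004). Lemma 15, applied to the perfect group $\pi_1A$, shows that $J_b$ is simply connected and that $\pi_1A\to\pi_1J_0$ is an isomorphism. Hence $J_b$ is contractible.

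Evaluation at zero gives compatible projections $A^{\Omega_0(U)}\to A$. Their fibres are acyclic, so they are homology isomorphisms for every local system on $A$. The same then holds for the induced retraction $J_0\to|\mathcal U|\times A\to A$. It is also an isomorphism on $\pi_1$, so it is a homotopy equivalence by Whitehead's theorem.

*Indistinguishability.* For a simplex $\sigma$ of $K_a$, let $U(\sigma)$ be its largest index, reading $*$ as $\emptyset$. Let $K_a[Z]$ be the subcomplex of simplices with $U(\sigma)\subset Z$. For $y\in Y(Z)$, translation by $y$ gives bijections $\Omega_0(U)\to\Omega_b(U)$ for $U\subset Z$, compatible with restriction. They induce an isomorphism
$$\varphi_y:K_0[Z]\to K_b[Z].$$
It preserves $U(\sigma)$, and $\varphi_y(\sigma)$ depends only on $y|_{U(\sigma)}$.

For a tuple $S$ of at most $k+1$ simplices, put $Z=\bigcup_{\sigma\in S}U(\sigma)$ and match $S$ with $\varphi_y(S)$ for every $y\in Y(Z)$. The first two conditions after Definition 1 hold. For the third, let $|S|\le k$ and choose for each $U\in\mathcal U$ an extension $y_U\in Y(Z\cup U)$ of $y$. Then $\sigma\mapsto\varphi_{y_{U(\sigma)}}(\sigma)$ is the required bijection. So $K_0\equiv_kK_b$. Restricting to tuples of vertices proves the claim about graphs.

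Finally, the part over $*$ is a copy of $X$, barycentrically subdivided, and every $\varphi_y$ is the identity on it. Its simplices may therefore carry arbitrary features. Take $K=K_0$ and $L=K_b$. ∎

### Proof of Theorem 6

Let $\Gamma_a(U)$ be the group of functions $\Omega_a(U)\to\Gamma$ that are constant modulo $N$. It is generated by the constant functions and $N^{\Omega_a(U)}$. Put $\Gamma_a=\operatorname{colim}_U\Gamma_a(U)$ and apply Lemma 15 to $N$. For $a=b$, all the subgroups $N^{\Omega_b(U)}$ die, so $\Gamma_b\cong\Gamma/N$. For $a=0$, the constants generate $\Gamma_0$, and evaluation at zero shows that $\Gamma_0\cong\Gamma$.

Choose finitely many generators $g_i$ of $\Gamma$ and finitely many normal generators $n_j$ of $N$. Use the symbols $g_i$, with support $\emptyset$, and $(n_j)_\alpha$ for $\alpha\in\Omega_a(U)$, with support $U$. The support of a word is the union of the supports of its letters. The maps between the groups $\Gamma_a(U)$ are injective, so $\Gamma_a$ is presented by all words that have some support $U\in\mathcal U$ and are trivial in $\Gamma_a(U)$. Both groups are finitely presented. Hence, for some $\lambda$, the non-empty relators of length at most $\lambda$ suffice for both.

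Triangulate the two presentation complexes by the same rule. Divide each generator loop into three edges. Fill each relator with a triangulated annulus along its attaching path and a cone on the free end. Let $U(\sigma)$ be the support of the cell containing the interior of $\sigma$. Translation by $y\in Y(Z)$ matches the generators and relators supported in $Z$, preserving supports and lengths. It gives isomorphisms $\varphi_y$ with the same properties as above, so the two complexes are $\equiv_k$-equivalent. ∎

## B. Proofs of Detection Results

**Flags and Colours** Let $K\equiv_kL$ have dimension at most $d$, and let $(d+1)r\le k+1$. From now on we replace both complexes by their barycentric subdivisions. An $n$-simplex is then a *flag* $\sigma_0\subsetneq\dots\subsetneq\sigma_n$, and the face map $d_i$ omits $\sigma_i$.

A flag is encoded by $d+1$ original simplices, repeating the last one. Composing $d+1$ successive bijections gives matched tuples of at most $r$ flags. These satisfy the three conditions after Definition 1 and preserve the relations $\sigma=d_i\tau$.

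For a tuple $S$ of flags, let $c_S$ be the stable 2-FWL colouring of pairs of flags, with the entries of $S$ individualised. All our tuples have length at most $r-3$. Whenever we choose or extend $S$ in $K$, we choose or extend a matched tuple in $L$, and denote its colouring by $c_S$ too. Three spare entries remain, so 2-FWL does not distinguish the individualised structures. The standard properties of stable colourings give:

- **(C1)** $c_S(\sigma,\tau)$ determines $c_S(\tau,\sigma)$, $c_S(\sigma,\sigma)$, the dimensions, and whether $\sigma=\tau$ or $\sigma=d_i\tau$.
- **(C2)** The number of $\rho$ with prescribed colours $c_S(\sigma,\rho)$ and $c_S(\rho,\tau)$ depends only on $c_S(\sigma,\tau)$.
- **(C3)** The colours, their multiplicities and the data in (C1) and (C2) agree in $K$ and $L$.
- **(C4)** If $T$ extends $S$, then $c_T$ determines $c_S$, in the same way in $K$ and $L$. For $\sigma\in T$, the colour $c_T(\tau,\tau)$ determines $c_S(\tau,\sigma)$.

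**Quotients** Call a partition $\mathcal P$ of the flags *equitable* if it respects dimension and each $d_i$ maps each class $B$ onto a class $d_iB$ with fibres of equal size. The classes form a $\Delta$-complex $K/\mathcal P$.

Let $\mathcal P_S$ be the partition by $\tau\mapsto c_S(\tau,\tau)$, and $\mathcal P_{S;\sigma}$ the partition by $\tau\mapsto c_S(\tau,\sigma)$. Both are equitable by (C1) and (C2). Moreover, $\mathcal P_{S\sigma}$ refines $\mathcal P_{S;\sigma}$, which refines $\mathcal P_S$. By (C3), the quotient $Q_S=K/\mathcal P_S$ is also the quotient of $L$. We obtain maps
$$K\longrightarrow Q_S\longleftarrow L,$$
compatible with extending $S$.

**Definable Operators** Let $\mathbb F$ be $\mathbb Q$ or $\mathbb F_p$. Fix a local system on $Q_S$ whose fibre $W$ is an $\mathbb F$-vector space, possibly of infinite dimension, and pull it back to all complexes above $Q_S$. Chains on $K$ are functions from flags to $W$, and cochains are functions to $W^*$. The boundary has the form
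$$\partial(\tau\otimes w)=\sum_i(-1)^i\,d_i\tau\otimes t_i(\tau)w,$$
where $t_i(\tau)\in\mathrm{GL}(W)$ depends only on the class of $\tau$ in $\mathcal P_S$.

For an equitable $\mathcal P$ refining $\mathcal P_S$, the chains that are constant on classes form a subcomplex $I(\mathcal P)$. Summing over classes gives a surjective chain map $C_*(K;W)\to C_*(K/\mathcal P;W)$.

An operator on $C_*(K;W)$ is *$S$-definable* if its matrix, with entries in $\mathrm{End}(W)$, is constant on the colour classes of $c_S$. The boundary is $S$-definable. By (C2), definable operators are closed under composition. Also by (C2), for $\mathcal P=\mathcal P_S$ or $\mathcal P_{S;\sigma}$ they preserve $I(\mathcal P)$ and descend to $C_*(K/\mathcal P;W)$.

**Lemma 16.** *For every equitable $\mathcal P$ refining $\mathcal P_S$, we have $\dim H_n(K/\mathcal P;W)\le\dim H_n(I(\mathcal P))$.*

**Proof.** Let $[B]$ be the sum of the flags in a class $B$. Then
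$$\partial([B]\otimes w)=\sum_i(-1)^i\frac{|B|}{|d_iB|}\,[d_iB]\otimes t_i(B)w.\tag{2}$$
Over $\mathbb Q$, the map $B\mapsto[B]/|B|$ identifies the two complexes.

Over $\mathbb F_p$, write $|B|=p^{\nu(B)}m(B)$ with $p\nmid m(B)$. Since $|d_iB|$ divides $|B|$, the classes with $\nu\le j$ form a subcomplex of $K/\mathcal P$. In terms of the generators $[B]/m(B)$, the ratio in (2) becomes $1$ if $\nu(d_iB)=\nu(B)$, and $0$ otherwise. So $I(\mathcal P)$ is the associated graded complex of a finite filtration of $C_*(K/\mathcal P;W)$. The long exact sequences of this filtration give the inequality. ∎

**Lemma 17.** *Suppose $\dim H_*(K;W)\le s<\infty$. Then $S$ has an extension $T$ by at most $2s$ flags such that both maps $K\to Q_T\leftarrow L$ are isomorphisms on $H_*(-;W)$.*

*The same holds for homology relative to a subcomplex of $Q_S$ and its preimages.*

**Proof.** We maintain an extension $T$ of $S$, homogeneous cycles $z_1,\dots,z_j$ and homogeneous cocycles $u_1,\dots,u_j$. All are constant on the classes of $\mathcal P_T$, and $u_a(z_b)=\delta_{ab}$. This forces $j\le s$. We start with $T=S$ and $j=0$. The operator
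$$E=1-\sum_{a\le j}z_au_a$$
is a $T$-definable idempotent chain map. We claim that either $E=\partial h+h\partial$ for a $T$-definable $h$, or $j$ can be increased by appending two flags to $T$.

Suppose the first alternative fails. Consider the chain maps $e=E-\partial h-h\partial$, where $h=EhE$ is $T$-definable of degree one. They are non-zero and satisfy $e=EeE$. Choose one whose highest non-zero degree $n$ is least. Then $e_n\partial=\partial e_{n+1}=0$.

For an $n$-flag $\sigma$, consider the row
$$R_\sigma:C_n(K;W)\to W,\qquad R_\sigma(z)=(ez)(\sigma).$$
It vanishes on boundaries and on all the $z_a$. Since $e$ is definable, it descends to a map $\bar R_\sigma$ on $C_n(K/\mathcal P_{T;\sigma};W)$.

*Some $\bar R_\sigma$ is non-zero on a cycle.* Otherwise each $\bar R_\sigma$ factors as $\bar w_\sigma\partial$ for a linear map $\bar w_\sigma$. Pick one $\sigma$ in every $\mathcal P_T$-class of $n$-flags. There is a unique $T$-definable $g:C_{n-1}\to C_n$ whose row at each chosen $\sigma$ is the pull-back of $\bar w_\sigma$. The definable maps $g\partial$ and $e_n$ agree in the chosen rows, so they are equal. Hence $EgE\,\partial=e_n$. Replacing $h$ by $h+EgE$ makes $e$ vanish in all degrees $\ge n$, a contradiction.

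Fix such a $\sigma$, and let $j_n$ be the number of $z_a$ of degree $n$. The $u_a$ descend to $K/\mathcal P_{T;\sigma}$, so the images of these $z_a$ are independent in its homology. The cycle on which $\bar R_\sigma$ is non-zero gives one more independent class. By Lemma 16,
$$\dim H_n(I(\mathcal P_{T;\sigma}))>j_n.$$

Since $1-E$ has rank $j_n$ in degree $n$, the operator $E$ is non-zero on this homology group. So is $e$, because $h$ preserves $I(\mathcal P_{T;\sigma})$. Thus some $n$-cycle $z\in I(\mathcal P_{T;\sigma})$ has $ez\ne0$. Choose a flag $\rho$ and $\lambda\in W^*$ with $\lambda(R_\rho z)=1$, and put
$$z_{j+1}=Ez,\qquad u_{j+1}=\lambda R_\rho.$$
Both are constant on the classes of $\mathcal P_{T\sigma\rho}$. The relations $u_a(z_b)=\delta_{ab}$ persist because $u_aE=0$, $Ez_a=0$ and $eE=e$ for $a\le j$. This proves the claim.

After at most $s$ extensions we reach
$$1-\sum_az_au_a=\partial h+h\partial,\qquad \partial z_a=0,\qquad u_a\partial=0,\qquad u_a(z_b)=\delta_{ab}.\tag{3}$$
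These identities show that the $z_a$ form a basis of $H_*(K;W)$. They descend to $Q_T$, so the images of the $z_a$ form a basis of $H_*(Q_T;W)$.

The objects $z_a$, $u_a$ and $h$ are functions of colours. The same functions define objects on $L$, which satisfy (3) by (C3). So $L\to Q_T$ is an isomorphism as well.

For the relative statement, omit the flags of the subcomplex throughout this proof and that of Lemma 16. ∎

When $K$ is connected, write $\pi=\pi_1K$ and $M_S=\ker(\pi\to\pi_1Q_S)$.

**Lemma 18.** *Let $K$ be connected and let $S$ contain a vertex.*

1. *$L$ is connected, and both maps $K\to Q_S\leftarrow L$ are onto on $\pi_1$.*
2. *Let $N\supset M_S$ be normal in $\pi$, and suppose the corresponding cover of $K$ has total Betti number at most $s$ over $\mathbb F_p$. Then $S$ has an extension $T$ by at most $2s$ flags such that every homomorphism from $N$ to a finite $p$-group kills $M_T$.*

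**Proof.** By equitability, an edge path in $Q_S$ lifts to $K$ and to $L$ from any vertex above its start. The individualised vertex is alone in its class. So loops at that class lift to loops, and every vertex of $L$ is joined to the individualised one. This proves (1).

For (2), note that $\pi/N$ is a quotient of $\pi_1Q_S$. Apply Lemma 17 with $W=\mathbb F_p[\pi/N]$, and put $M=M_T$. The corresponding covers of $K$ and $Q_T$ have fundamental groups $N$ and $N/M$, and the map between them is a mod $p$ homology isomorphism. Consider the exact sequence of Stallings (1965), with $\mathbb F_p$ coefficients:
$$H_2(N)\to H_2(N/M)\to M/[M,N]M^p\to H_1(N)\to H_1(N/M).$$
The last map is injective. The first is onto, since $H_2$ of a connected space maps onto $H_2$ of its fundamental group. So $M=[M,N]M^p$. A normal subgroup of a finite $p$-group with this property is trivial. ∎

### Proof of Theorem 8

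The group $\Lambda=\pi_1X/N_m$ has a finite series with residually $p_i$ quotients, so it has no non-trivial perfect subgroup. Hence $N_m$ is the perfect radical and $\pi_1X^+=\Lambda$. Since $K^+\simeq X^+$, the series pulls back to $\pi_1K$, and we keep the names $N_i$. The last term is again perfect, and the covers of $K$ have the same homology as the $X_i$. Take $r=4\beta+4$.

*Descending the tower.* Start with $S$ a single vertex. If $M_S\subset N_i$, then Lemma 18 with the prime $p_i$ gives an extension by at most $2\beta_i$ flags whose kernel lies in $N_{i+1}$. We therefore reach a tuple $S$ with $M_S\subset N_m$. Now $\Lambda$ is a quotient of $\pi_1Q_S$. For every complex above $Q_S$, a hat denotes the induced $\Lambda$-cover. All covers used below are connected by Lemma 18.

*One prime at a time.* Lemma 17 with $W=\mathbb Q[\Lambda]$ extends $S$ to $T_0$. For each prime $p$ separately, Lemma 17 with $W=\mathbb F_p[\Lambda]$ extends $T_0$ to $T_p$. Each of these tuples has length at most $1+4\beta=r-3$. Write $Q_0$ and $Q_p$ for the quotients, and consider
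$$\hat K\longrightarrow\hat Q_p\longleftarrow\hat L.\tag{4}$$

By (2), averaging over classes gives a section of each chain map once the class sizes are inverted. So both maps in (4) are onto in rational homology. They are injective as well, because their composites to $\hat Q_0$ are. They are also mod $p$ isomorphisms, hence isomorphisms over $\mathbb Z_{(p)}$.

As $H_1(\hat K)=0$, we get $H_1(\hat L)\otimes\mathbb Z_{(p)}=0$ for every $p$. Thus $\pi_1\hat L$ is perfect. So are $\pi_1\hat Q_0$ and $\pi_1\hat Q_p$, which are quotients of $N_m$. Since $\Lambda$ has no non-trivial perfect subgroup, these groups are the perfect radicals. We obtain maps
$$K^+\longrightarrow Q_p^+\longleftarrow L^+\qquad\text{over }Q_0^+,$$
up to homotopy. All four spaces have fundamental group $\Lambda$, and their universal covers have the homology of the corresponding hatted spaces. The maps from $K^+$ and $L^+$ to $Q_0^+$ do not depend on $p$.

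*Assembling the primes.* Replace the three maps to $Q_0^+$ by fibrations, with fibres $F_K$, $F_{Q_p}$ and $F_L$. By homotopy lifting we may assume that the diagram commutes strictly. Each fibre is also the fibre of a map between simply connected spaces, so it is connected and nilpotent with abelian fundamental group.

Let $R$ be a subring of $\mathbb Q$. A map of simply connected spaces that is an isomorphism on $H_*(-;R)$ is an isomorphism on $\pi_*\otimes R$. With the five lemma, this shows that the fibres have torsion homotopy groups, and that
$$F_K\longrightarrow F_{Q_p}\longleftarrow F_L\tag{5}$$
are isomorphisms on $\pi_*\otimes\mathbb Z_{(p)}$.

Only finitely many primes matter. After inverting the class sizes of $\mathcal P_{T_0}$, the map $H_*(\hat K)\to H_*(\hat Q_0)$ is onto, and its kernel is finitely generated and torsion. So it is an isomorphism over $\mathbb Z_{(p)}$ for all $p$ outside a finite set $\Sigma$. For such $p$ we have $\pi_*F_K\otimes\mathbb Z_{(p)}=0$, and by (5) the same holds for $F_L$.

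We now use fibrewise localisation (Bousfield & Kan, 1972, I.8 and Chapter V). This is a functor $E\mapsto E_{(p)}$ on fibrations over a fixed base, with a natural map $E\to E_{(p)}$ that restricts to $p$-localisation on connected nilpotent fibres. Taking fibre products over $Q_0^+$, we get
$$K^+\to\prod_{p\in\Sigma}(K^+)_{(p)}\to\prod_{p\in\Sigma}(Q_p^+)_{(p)}\leftarrow\prod_{p\in\Sigma}(L^+)_{(p)}\leftarrow L^+ .$$
The inner maps are weak equivalences on fibres by (5). So are the outer maps, because a torsion abelian group involving only primes in $\Sigma$ is the product of its localisations at those primes. All four maps are therefore weak equivalences, and $L^+\simeq K^+\simeq X^+$. ∎

### Proof of Theorem 11

Take $r=3$ and $S$ empty, with the features included in the initial colours. Every flag of $X$ is alone in its class, so $X$ is a subcomplex of $K$, $L$ and $Q=Q_S$.

Let $W=\mathbb F[\pi_1Q]$. Since $H_*(K,X;W)=0$, the relative form of Lemma 17 with $s=0$ gives
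$$H_*(Q,X;W)=H_*(L,X;W)=0.$$
This holds for $\mathbb Q$ and every $\mathbb F_p$, hence also for $W=\mathbb Z[\pi_1Q]$. Thus $L$ is connected, and the maps $X\to Q$ and $L\to Q$ are acyclic. Therefore $X^+\simeq Q^+\simeq L^+$. ∎

### Proof of Theorem 12

Suppose $G$ is not solvable. Then it has a non-trivial perfect subgroup. As in the proof of Theorem 4, some acyclic complex $A$ has a fundamental group mapping onto that subgroup. For every $k$, Theorem 4 gives $K\simeq A$ and a contractible $L\equiv_kK$ of dimension at most $19$. Their numbers of homomorphisms to $G$ differ.

Now let $G$ be solvable. Given primes $p_0,\dots,p_{m-1}$, define for any group $\Gamma$ the series
$$\Gamma^{(0)}=\Gamma,\qquad\Gamma^{(i+1)}=[\Gamma^{(i)},\Gamma^{(i)}]\,(\Gamma^{(i)})^{p_i}.$$
Choose the primes along a chief series of $G$, so that $G^{(m)}=1$. Every homomorphism $\Gamma\to G$ then factors through $\Gamma/\Gamma^{(m)}$.

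We show by induction on $i$ that, for some $S$ of length bounded in terms of $X$ and $G$, the surjections $\pi_1K\to\pi_1Q_S\leftarrow\pi_1L$ are isomorphisms modulo the $i$-th terms. This property persists when $S$ is extended. For $i=0$, a single vertex suffices.

For the inductive step, apply Lemma 17 with $W=\mathbb F_{p_i}[\pi/\pi^{(i)}]$. The corresponding cover is finite, and its Betti numbers depend only on $X$ and the primes. The resulting isomorphisms on $H_1(-;W)$ identify the quotients $\Gamma^{(i)}/\Gamma^{(i+1)}$ of the three groups, which completes the induction. The case $i=m$ proves the theorem. ∎

### Proof of Theorem 13

Let $\Gamma$ be a knot group with commutator subgroup $N$, so that $\Gamma/N\cong\mathbb Z$. The abelianisation of $N$ is torsion-free, and its rank is the degree of the Alexander polynomial (Crowell, 1963). If the polynomial is $1$, then $N$ is perfect and Theorem 6 shows that no such invariant separates $\Gamma$ from $\mathbb Z$.

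For the converse, suppose $K$ is connected with first rational Betti number one, and let $I(K)$ be the dimension of the first rational homology of its infinite cyclic cover. Put $I(K)=0$ for all other complexes. This invariant depends only on $\pi_1$, and it separates $\Gamma$ from $\mathbb Z$ when the polynomial is not $1$. We show that it is visible with $r=5$.

For a tuple $T$, let $\mathcal A_T$ be the algebra of rational $T$-definable matrices. It is closed under transposition, so it is semisimple. By (C3) it acts on the rational chains of $K$ and of $L$ with equal traces, so these two modules are isomorphic. In particular, $K$ and $L$ have the same rational Betti numbers. We may thus assume that both are connected with first Betti number one.

Let $S$ be a vertex. The orthogonal projection onto harmonic 1-cochains is a rational polynomial in the Hodge Laplacian, so it lies in $\mathcal A_S$. Choose a non-zero row, indexed by $\sigma$, and put $T=S\sigma$. This row is a cocycle that is not a coboundary, and it is constant on the classes of $\mathcal P_T$. Hence $H^1(Q_T;\mathbb Q)\ne0$.

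By Lemma 18, a surjection $\pi_1Q_T\to\mathbb Z$ induces the infinite cyclic covers of both $K$ and $L$. Their boundary operators are given by the same element of $\mathcal A_T[t,t^{-1}]$. The isomorphism of $\mathcal A_T$-modules therefore identifies their rational chain complexes, and $I(K)=I(L)$. ∎
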